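\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\wH}{\widehat H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Monotone Equations and Sampled Constraints Need\\ Nearly Quadratic Memory or Superpolynomially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-type and randomized feasibility methods store a few vectors in $\R^n$, and their step counts grow polynomially with a condition number $\kappa$. Cutting-plane methods take only $\mathrm{poly}(n,\log\kappa)$ steps but store a matrix. We prove that the two advantages cannot be combined for (i) strongly monotone Lipschitz equations with an exact oracle and (ii) convex feasibility with randomly sampled constraints. In both cases, a randomized method with $n^{2-\delta}$ bits of memory needs $n^{\Omega(\delta\log\log_n\kappa)}$ queries, even if each query coordinate carries that many bits. In case (i) the operator is fixed before the run, the bound already applies to halving the initial residual, and it extends to fixed points of Euclidean contractions. To our knowledge, this is the first superpolynomial memory--query lower bound for an exact, time-invariant, Lipschitz oracle. The proof uses a fractional Brownian field to hide each scale of a multiscale matrix behind the preceding one, together with an exact distributional identity for adaptive products with a Cauchy random matrix.
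\end{abstract}

\section{Introduction}\label{sec:intro}

We study the two problems
\begin{align}
&\text{find } x\in\R^n \text{ with } F(x)=0, \tag{P1}\label{P1}\\
&\text{find } x\in X\cap Y,\qquad X:=\textstyle\bigcap_{j=1}^m\{x\in\R^n\mid g_j(x)\le0\}. \tag{P2}\label{P2}
\end{align}
Here $F$ is strongly monotone and Lipschitz, each $g_j$ is convex, $Y$ is the unit ball, and the constraints are sampled one at a time. Problem~\eqref{P1} covers optimality conditions of smooth strongly convex problems, unconstrained strongly monotone games, and fixed points of contractions. Problem~\eqref{P2} is what a constrained method must solve when it cannot project onto $X$.

Chakraborty and Nedi\'c~\cite{CN}, building on~\cite{Polyak,Nedic}, alternate gradient steps with Polyak steps on sampled constraints. Their methods keep $O(n)$ numbers. The contraction factors in their analysis are no better than $1-\mu/L$ for a gradient step and $1-1/(cM_g^2)$ for a feasibility step. Here $L/\mu$ is the condition number of the objective, $c$ is an error bound constant, and $M_g$ bounds the subgradients. The ellipsoid method depends on such quantities only logarithmically, both for sampled constraints~\cite{KDV} and for fixed points~\cite{HKS}, but it keeps $n^2$ numbers. We ask whether some choice of step sizes, momentum, sample sizes or limited-memory preconditioning can give a small-memory method the same logarithmic dependence, at a cost polynomial in $n$. For both problems the answer is no.

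\medskip\noindent\textbf{Related Works:}
Woodworth and Srebro~\cite{WS} formalized optimization with limited memory. Their second question is whether nearly linear memory permits $\mathrm{poly}(n)$ queries for convex minimization at superpolynomially small accuracy. Marsden et al.~\cite{MSSV} proved that $n^{1.25-\delta}$ bits force $\widetilde\Omega(n^{1+4\delta/3})$ queries, by showing that a small memory cannot supply many independent vectors near the kernel of a random matrix. Stronger tradeoffs followed in~\cite{BZJ,CP,MNS}. As far as we know, all query lower bounds for exact first-order oracles in this line are polynomial in $n$ and the logarithm of the accuracy.

The closest work is that of Blanchard~\cite{Blanchard}, who nests the construction of~\cite{MSSV} over several levels. For feasibility with a separation oracle, he obtains bounds polynomial in the inverse accuracy. They hold below $n^2$ bits for deterministic methods and below $n^{5/4}$ bits for randomized ones. His oracle changes during the run, and its answers need not be values of a Lipschitz monotone map. Yu and Blanchard~\cite{YB} study further tradeoffs for high-accuracy feasibility. Sharan, Sidford and Valiant~\cite{SSV} conjectured that ill conditioning is expensive for small-memory regression. On the other hand, linear systems with polynomially bounded integer entries can be solved in nearly linear space and polynomial time, whatever their conditioning~\cite{LNY}. Our hard operators are nonlinear.

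We take the use of independent near-kernel vectors from~\cite{MSSV}, the nesting of levels from~\cite{Blanchard}, and the union bound over memory states from Borodin and Cook~\cite{BC}. Tracking the conditional law of a random matrix under adaptive products follows Braverman et al.~\cite{BHSW}, who treat Wishart matrices. The matrix Cauchy law is classical~\cite{Dickey}, as is the local nondeterminism of fractional Brownian fields~\cite{Pitt}. We prove the forms of these facts that we need.

\medskip\noindent\textbf{Contributions:}
Our main result, Theorem~\ref{thm:operator}, is a superpolynomial lower bound for~\eqref{P1} that holds for randomized methods with up to $n^{2-\delta}$ bits. It gives a negative answer to the analogue of the question in~\cite{WS} for monotone equations and contractions. A fixed Lipschitz oracle is difficult to handle because a method can revisit a point, take finite differences, and use the oracle in place of memory. We control all of these through a rank defined on the differences of the query points. The same argument gives Theorem~\ref{thm:feas} for~\eqref{P2}, under the oracle and constraint assumptions of~\cite{CN}. Our operators are not gradients, so we do not settle the original question of~\cite{WS} for minimization with an exact oracle.

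\medskip\noindent\textbf{Flow of the paper:}
Section~\ref{sec:model} gives the assumptions. Section~\ref{sec:instance} builds the hard instance and states four lemmas about it. Sections~\ref{sec:operator} and~\ref{sec:feas} treat~\eqref{P1} and~\eqref{P2}, and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

\medskip\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_H=\la v,Hv\ra^{1/2}$ for $H\succ0$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $e_1,\dots,e_n$ is the standard basis. All maps are measurable.

\section{Assumptions and the Memory Model}\label{sec:model}

Let $\cG_B=2^{-B}\mathbb{Z}^n\cap[-2^B,2^B]^n$. We use the model of~\cite{WS}, with free randomness and with queries on this grid.

\begin{assumption}\label{as:method}
A method with memory $M$, precision $B$ and $T$ queries has states $s_t\in\{0,1\}^M$, starting from $s_0=0$. It may read an unlimited random string $\rho$ that is independent of the instance. For $t=1,\dots,T$, it queries $x_t=\phi_t(s_{t-1},\rho)\in\cG_B$, receives an exact real answer $y_t$, and sets $s_t=\psi_t(s_{t-1},y_t,\rho)$. The maps $\phi_t,\psi_t$ are arbitrary. The output is $x_T$.
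\end{assumption}

Computation between queries is unrestricted. Our theorems allow $B$ to exceed the lower bound on $T$, so a method that needs more precision spends more time than that bound just writing a query in fixed-point notation.

\begin{assumption}\label{as:operator}
The map $F:\R^n\to\R^n$ satisfies $\|F(0)\|=1$ and, for all $x,y$,
\[
\la F(x)-F(y),x-y\ra\ge\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\kappa\|x-y\|.
\]
A query $x$ returns $F(x)$.
\end{assumption}

Such a map has a unique zero $x^*$, and $\|x^*\|\le1$.

\begin{assumption}\label{as:constraints}
The functions $g_1,\dots,g_m$ are convex and $\kappa$-Lipschitz on $\R^n$. Some $z\in Y$ satisfies $g_j(z)\le-1$ for all $j$. After a query $x$ is chosen, an index $\omega$ is drawn uniformly and independently. The oracle returns $\omega$, $g_\omega(x)$ and a subgradient of $g_\omega$ at $x$.
\end{assumption}

If $x\in Y$ and $G=\max_jg_j(x)>0$, then $(x+Gz)/(1+G)$ is feasible. Hence $\dist(x,X\cap Y)\le2G$, and the mean-square error bound assumed in~\cite{CN} holds with $c=4m$.

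Both problems are easy with large memory. If $\|F(x)\|>1/2$, the cut through $x$ with normal $F(x)$ retains the ball of radius $1/(2\kappa^2)$ around $x^*$. A violated constraint gives a cut that retains the ball of radius $1/\kappa$ around $z$. The ellipsoid method therefore makes $O(n^2\log(2\kappa))$ cuts in either case. With $O(n)$ stored numbers, the iteration $x\leftarrow x-F(x)/\kappa^2$ and the Polyak iteration need a number of updates polynomial in $\kappa$.

\section{A Multiscale Instance}\label{sec:instance}

Fix $\delta\in(0,1)$. Throughout, $n$ exceeds a threshold $n_0(\delta)$, and the number of levels $K$ is an integer with $1\le K\le\log_2n$. Put
\[
\Lambda=n^K,\quad d=\Big\lfloor\frac{n}{800K}\Big\rfloor,\quad \ell=\lceil n^{1-\delta/2}\rceil,\quad k=\Big\lceil\frac{64\ell^2}{d}\Big\rceil,\quad J=\lfloor n^{\delta/5}\rfloor,\quad N=J^K .
\]
For $n\ge n_0(\delta)$, uniformly in $K$,
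\begin{equation}\label{eq:sizes}
2\le k\le\frac n{3200},\qquad 4J^2k\le\ell\le\frac d4,\qquad 16\log_2\Lambda\le d,\qquad n^{\delta K/6}\le N<\Lambda .
\end{equation}
The scales are
\[
\sigma=\Lambda^{-2},\quad h=1-\Lambda^{-2},\quad \eta=\Lambda^{-120},\quad \Gamma=\Lambda^{130},\quad \lambda_p=\Gamma^{2^{K-p+2}-2},\quad \kappa_K=\Gamma^{2^{K+1}}=n^{260K2^K}.
\]
Thus $\sqrt{\lambda_{p-1}}=\Gamma\lambda_p$ and $\lambda_K=\Gamma^2$.

A $d\times n$ \emph{Cauchy matrix} is $G^{-1}G'$, where $G\in\R^{d\times d}$ and $G'\in\R^{d\times n}$ have independent standard normal entries. Take independent Cauchy matrices $A_1,\dots,A_K$, set $A_0=0$, and let
\[
H=I+\sum_{p=1}^K\lambda_pA_p^\top A_p .
\]
Let $\cB$ be the event that $\|A_p\|\le n^4$ for all $p$. By Cramer's rule each entry of $A_p$ is a standard Cauchy variable, so its absolute value exceeds $n^3$ with probability at most $n^{-3}$. Therefore
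\begin{equation}\label{eq:B}
\PP(\cB)\ge1-1/n,\qquad\text{and}\qquad I\preceq H\preceq(\kappa_K/\Gamma)I\ \text{ on }\cB .
\end{equation}

Given $H$, we define two oracles on $\cG=\cG_\Lambda$.
\begin{itemize}
\item The \emph{fixed oracle} returns $Hx+\Xi(x)$. The $n$ coordinates of $\Xi/\sigma$ are independent copies of the centered Gaussian field $b$ with $b(0)=0$ and $\E(b(x)-b(y))^2=\|x-y\|_H^{2h}$. This fractional Brownian field is drawn once, before the run.
\item The \emph{sampled oracle} returns $(1+\zeta_t)u_H(x)+\xi_t$ at time $t$. Here $u_H(x)=Hx/\|x\|_H$ and $u_H(0)=0$, and the pairs $(\zeta_t,\xi_t)$ are independent with law $\mathcal N(0,\sigma^2I_{n+1})$.
\end{itemize}

The idea is that the random term masks $A_p$ except along differences of queries that lie near the kernel of $A_{p-1}$. To count those directions, call $v_1,\dots,v_r$ a \emph{chain} for a matrix $A$ if
\[
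\dist\big(v_i,\spn\{v_1,\dots,v_{i-1}\}\big)>2\|Av_i\|\qquad\text{for } i=1,\dots,r .
\]
A subsequence of a chain is a chain. For a finite set $S$, let $r_p(S)$ be the largest length of a chain for $A_p$ made of differences of points in $S\cup\{0\}$.

The first lemma says that a long chain requires many matrix products.

\begin{lemma}\label{lem:cauchy}
Let $A$ be a $d\times n$ Cauchy matrix and $j\le d/2$. A possibly randomized procedure selects orthonormal vectors $w_1,\dots,w_j$ adaptively, observing $Aw_i$ and $A^\top Aw_i$ after selecting $w_i$. The probability that their span contains a chain of length $k$ for $A$ is at most $2^{j^2-kd/4}$.
\end{lemma}

The proof shows that a certain ratio of determinants is a product of independent beta variables, whatever the procedure does. The second lemma describes the masking. It compares two matrices only on differences of query points, and they may be very different on the span of those points.

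\begin{lemma}\label{lem:mask}
Let $x_0=0,x_1,\dots,x_t\in\cG$ with $t\le N$. For the fixed oracle, assume the points are distinct. Let $I\preceq\wH\preceq H\preceq\kappa_KI$, and suppose that every difference $v=x_i-x_j$ satisfies
\begin{equation}\label{eq:close}
\|(H-\wH)v\|\le\eta\|v\|_H,\qquad \la v,(H-\wH)v\ra\le\eta^2\|v\|_H^2 .
\end{equation}
For either oracle, the answers at $x_1,\dots,x_t$ have a Gaussian density $\pi$ under $H$ and a Gaussian density $\widehat\pi$ under $\wH$. Let $\mu,\Sigma$ be the mean and covariance of $\pi$. Then $|\ln\pi(y)-\ln\widehat\pi(y)|\le5\Lambda^{-3}$ whenever $\|y-\mu\|^2_{\Sigma^{-1}}\le\Lambda^3$.
\end{lemma}

Together they give a bound for one level, with a failure probability small enough for a union bound over memory states.

\begin{lemma}\label{lem:level}
Let $1\le p\le K$. Suppose that a deterministic procedure with unlimited memory makes at most $N$ queries to either oracle, and let $S$ be its set of queries. Then
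\[
\PP\big(\cB,\ r_{p-1}(S)\le\ell,\ r_p(S)\ge k\big)\le2^{-3\ell^2}.
\]
\end{lemma}

Call $x$ \emph{aligned with} $i$ if $\la e_i,x\ra>\|x\|_H/10$. Applying Lemma~\ref{lem:level} to pairs of time blocks, level by level, gives the statement used in both theorems.

\begin{lemma}\label{lem:core}
Suppose that a method with memory $M\le n^{2-\delta}$ and precision $\Lambda$ makes at most $N$ queries to either oracle. The probability that $\cB$ holds and at least $n/8$ indices $i$ have a query aligned with them is at most $1/100$.
\end{lemma}

The four lemmas are proved in Appendix~\ref{app:instance}.

\section{Strongly Monotone and Lipschitz Operator}\label{sec:operator}

We now state the main result.

\begin{theorem}\label{thm:operator}
Let $\delta\in(0,1)$, $n\ge n_0(\delta)$, and let $K$ be an integer with $1\le K\le\log_2n$. Let $\kappa\ge n^{260K2^K}$. Consider a method with memory $M\le n^{2-\delta}$ and precision $B\le n^K$. Suppose that, for every $F$ satisfying Assumption~\ref{as:operator}, it attains $\|F(x_T)\|\le\frac12\|F(0)\|$ with probability at least $1/2$. Then
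\[
T\ge n^{\delta K/6-1}.
\]
\end{theorem}

The hard operators are $F_i(x)=2(Hx+\Xi(x))-e_i$, with $\Xi$ extended from the grid to $\R^n$. Since $h$ is close to $1$, the field is Lipschitz across all scales of the grid, so $F_i$ is strongly monotone. Since $h<1$, it is also rough at each of these scales, which defeats finite differences.

For constant $K$, the theorem says that every polynomial query budget fails at some condition number polynomial in $n$. Letting $K$ grow gives the next statement.

\begin{corollary}\label{cor:kappa}
There is an absolute constant $C$ with the following property. Let $n\ge n_0(\delta)$, $n^C\le\kappa\le2^n$ and $\gamma=\log_2\log_n\kappa$. With memory at most $n^{2-\delta}$ and precision at most $n^{\gamma/2}$, each of the following tasks needs at least $n^{\delta\gamma/12-1}$ queries for success probability $1/2$:
\begin{itemize}
\item[(a)] halving the residual under Assumption~\ref{as:operator};
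\item[(b)] locating to within $1/(2\kappa)$ the fixed point of a Euclidean contraction of $\R^n$ with factor $1-1/(2\kappa^2)$, given exact evaluations and knowing that the fixed point lies in the unit ball.
\end{itemize}
\end{corollary}

For example, take $\kappa=n^{\log_2n}$. The ellipsoid method uses $O(n^2\log^2n)$ queries, and a solution can be written in $O(n\log^2n)$ bits. A method with $n^{1.99}$ bits needs $n^{\Omega(\log\log n)}$ queries. The proofs are in Appendix~\ref{app:theorems}.

\section{Randomly Sampled Convex Constraints}\label{sec:feas}

For~\eqref{P2}, the same bound holds even for the task of satisfying a single constraint.

\begin{theorem}\label{thm:feas}
Let $\delta,n,K,\kappa,M,B$ be as in Theorem~\ref{thm:operator}, and let $m=n^{3K}$. Suppose that, for every system satisfying Assumption~\ref{as:constraints}, a method attains $\min_jg_j(x_T)\le0$ with probability at least $1/2$. Then $T\ge n^{\delta K/6-1}$. This holds already for second-order cone constraints.
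\end{theorem}

At $\kappa=\kappa_K$, the constants of~\cite{CN} satisfy $\log(cM_g^2)=O(\log\kappa)$. Their feasibility guarantee uses on the order of $cM_g^2$ samples per constant-factor contraction. By Theorem~\ref{thm:feas}, no method in our model with $n^{2-\delta}$ bits can reduce this to $\mathrm{poly}(n,\log(cM_g^2))$. The proof is in Appendix~\ref{app:theorems}.

\section{Conclusion}\label{sec:conclusion}

For strongly monotone equations, Euclidean contractions and sampled convex constraints, a query count polynomial in $n$ and $\log\kappa$ requires $n^{2-o(1)}$ bits of memory. We have not optimized the constants, and we do not prove a matching upper bound. We also leave open the case of exact gradients of a convex function. Our proof relies on the independence of the coordinates of $\Xi$, which a gradient field does not provide.

\appendix

\section{Some Auxiliary Results}

\subsection{Gaussian vectors}

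Since $\E e^{\chi_r^2/4}=2^{r/2}$, for $r\le\Lambda^2$ we have
\begin{equation}\label{eq:chi}
\PP(\chi_r^2>\Lambda^3)\le e^{-\Lambda^3/5}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\pi,\widehat\pi$ be the densities of $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\widehat\mu,\widehat\Sigma)$ on $\R^r$. Suppose that $(1-\beta)\Sigma\preceq\widehat\Sigma\preceq(1+\beta)\Sigma$ and $\|\mu-\widehat\mu\|_{\Sigma^{-1}}\le\beta\le1/2$. With $\cE=\|y-\mu\|_{\Sigma^{-1}}^2$,
\[
|\ln\pi(y)-\ln\widehat\pi(y)|\le\beta(r+3\cE+3).
\]
\end{lemma}

\begin{proof}
The log-determinants differ by at most $2\beta r$. Let $\cE'=\|y-\widehat\mu\|^2_{\Sigma^{-1}}$. Then $|\cE'-\cE|\le2\beta\sqrt\cE+\beta^2\le2\beta(\cE+1)$, so $\cE'\le2(\cE+1)$. Replacing $\Sigma^{-1}$ by $\widehat\Sigma^{-1}$ changes $\cE'$ by at most $2\beta\cE'$. Add the three errors and divide by two.
\end{proof}

\subsection{Stability of the fractional covariance}

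Let $x_0,\dots,x_t$ be distinct points with $t<\Lambda$, and let $H\succ0$. For $c\in\R^{t+1}$ with $\sum_ic_i=0$, define
\[
Q_H(c)=-\tfrac12\sum_{i,j}c_ic_j\|x_i-x_j\|_H^{2h},\qquad
U(c)=\max\Big\{\sum_ic_i\varphi_i\ \Big|\ |\varphi_i-\varphi_j|\le\|x_i-x_j\|_H^h\ \ \forall i,j\Big\}.
\]
The form $Q_H(c)$ is the variance of $\sum_ic_ib(x_i)$. Part (a) below shows in particular that the field $b$ exists and is nondegenerate on distinct nonzero points.

\begin{lemma}\label{lem:frac}
\emph{(a)} $Q_H(c)\ge U(c)^2/(6\Lambda^8)$.

\emph{(b)} If $0\prec\wH\preceq H$ and $\la v,(H-\wH)v\ra\le\eta^2\|v\|_H^2$ for all $v=x_i-x_j$, then $|Q_{\wH}(c)-Q_H(c)|\le\Lambda^{-6}Q_H(c)$.
\end{lemma}

\begin{proof}
Fix $c$ and write $U=U(c)$.

\emph{Step 1: points on a line.} For distinct reals $u_0,\dots,u_t$, let $q(u)=-\frac12\sum c_ic_j|u_i-u_j|^{2h}$. Let $I_1,\dots,I_t$ be the gaps between consecutive points, and let $a_l$ be the sum of the $c_i$ to the right of $I_l$. Put $R(u)=\sum_l|a_l||I_l|^h$. Summation by parts gives
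\begin{equation}\label{eq:incr}
q(u)=\sum_{l,l'}a_la_{l'}C_{ll'},\qquad C_{ll'}=h(2h-1)\int_{I_l}\int_{I_{l'}}|s-s'|^{2h-2}\,ds\,ds' .
\end{equation}
The $C_{ll'}$ are covariances of increments of one-dimensional fractional Brownian motion. Hence $0\le C_{ll'}\le|I_l|^h|I_{l'}|^h$ and $0\le q\le R^2$.

For a lower bound, use $|s|^{2h}=c_h\int_\R(1-\cos s\nu)|\nu|^{-1-2h}d\nu$. Setting $s=1$ and splitting the integral at $|\nu|=1$ gives $1/c_h\le\Lambda^2/2+2/h\le\Lambda^2$. Let $a=\sum_la_l\mathbf 1_{I_l}$, with Fourier transform $\widetilde a$. Then $|\nu\,\widetilde a(\nu)|=|\sum_jc_je^{\mathrm i\nu u_j}|$, so
\[
q=\frac{c_h}2\int_\R|\widetilde a(\nu)|^2|\nu|^{1-2h}\,d\nu .
\]
Let $\psi$ be the symmetric triangular probability density on $I_l$. It satisfies $|\widetilde\psi(\nu)|\le\min\{1,16/(\nu|I_l|)^2\}$, and so $\int|\widetilde\psi|^2|\nu|^{2h-1}d\nu\le48|I_l|^{-2h}$. Since $a_l=\int a\psi$, Plancherel's identity and Cauchy--Schwarz give
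\[
a_l^2\le(4\pi^2)^{-1}\cdot2\Lambda^2q\cdot48|I_l|^{-2h}\le3\Lambda^2q\,|I_l|^{-2h}.
\]
Consequently,
\begin{equation}\label{eq:qR}
R^2/(3\Lambda^4)\le q\le R^2 .
\end{equation}

Let $U_u$ be defined like $U$, with $|u_i-u_j|$ in place of $\|x_i-x_j\|_H$. Summation by parts gives $U_u\le R$. Testing with a single jump of size $|I_l|^h$ across $I_l$ gives $U_u\ge|a_l||I_l|^h$. Thus $U_u\le R\le\Lambda U_u$.

\emph{Step 2: part (a).} Draw $\theta\sim\mathcal N(0,H)$ and put $u_i=\la\theta,x_i\ra$. Then $Q_H(c)=\E q(u)/m_h$, where $m_h\in[1/2,1]$ is the absolute moment of order $2h$ of a standard normal variable. For each of the at most $\Lambda^2/2$ unordered pairs, with difference $v$, the variable $Z_v=\la\theta,v\ra/\|v\|_H$ is standard normal. By Step 1,
\begin{equation}\label{eq:RU}
U\min_v|Z_v|^h\le R(u)\le\Lambda U\max_v|Z_v|^h .
\end{equation}
With probability at least $1/2$, all $|Z_v|\ge\Lambda^{-2}$. On that event,~\eqref{eq:qR} gives $q\ge U^2/(3\Lambda^8)$. This proves (a).

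\emph{Step 3: part (b).} Write $\theta=\widehat\theta+\theta'$ with independent $\widehat\theta\sim\mathcal N(0,\wH)$ and $\theta'\sim\mathcal N(0,H-\wH)$. Put $\widehat u_i=\la\widehat\theta,x_i\ra$ and $\tau=\eta^{1/3}$. Outside an event of probability at most $\Lambda^2\tau$, every pair satisfies
\[
|Z_v|\ge\tau,\qquad |\la\theta',v\ra|\le\tau^2\|v\|_H .
\]
Here we used the bound on the normal density for the first inequality and Chebyshev's inequality for the second.

When these hold, $u$ and $\widehat u$ have the same order. The piecewise linear map taking $u$ to $\widehat u$ has slopes in $[1-\tau,1+\tau]$. A change of variables in~\eqref{eq:incr} multiplies each $C_{ll'}$ by a factor in $[1-4\tau,1+4\tau]$. Hence $|q(\widehat u)-q(u)|\le4\tau R(u)^2$.

On the exceptional event, use $|q(\widehat u)-q(u)|\le R(u)^2+R(\widehat u)^2$. Bounding the maximum in~\eqref{eq:RU} by a sum gives $(\E R(u)^4)^{1/2}\le2\Lambda^3U^2$. The same holds for $\widehat u$, whose projected differences have smaller variances. By Cauchy--Schwarz and (a),
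\[
|Q_{\wH}(c)-Q_H(c)|\le2\big(8\tau\Lambda^3+4\sqrt\tau\Lambda^4\big)U^2\le144\Lambda^{12}\eta^{1/6}Q_H(c)\le\Lambda^{-6}Q_H(c).\qedhere
\]
\end{proof}

\section{Missing Proofs of Section~\ref{sec:instance}}\label{app:instance}

\subsection{Proof of Lemma~\ref{lem:cauchy}}

Given $G$, the density of $A=G^{-1}G'$ is a constant times $|\det G|^n\exp(-\frac12\mathrm{tr}(GAA^\top G^\top))$. Integrating over $G$, with $G(I+AA^\top)^{1/2}$ as the new variable, shows that $A$ has density proportional to
\begin{equation}\label{eq:density}
\det(I+AA^\top)^{-(n+d)/2}.
\end{equation}
Condition on the randomness of the procedure. Put $V_i=[Aw_1,\dots,Aw_i]$ and
\[
D_i=\frac{\det(V_i^\top V_i)}{\det(I+V_i^\top V_i)},\qquad D_0=1 .
\]
We claim that, given the first $i$ steps,
\begin{equation}\label{eq:beta}
D_{i+1}/D_i\sim\mathrm{Beta}\Big(\frac{d-i}2,\frac{2i+1}2\Big).
\end{equation}
By induction, $V_i$ has rank $i$ almost surely.

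Observing first $Aw_i$ and then $A^\top(Aw_i)$ consists of linear measurements of $A$, each chosen from earlier observations. By repeated use of Fubini's theorem, the conditional density of $A$ is proportional to~\eqref{eq:density} on the affine space of matrices consistent with the observations.

Choose orthonormal coordinates in which $w_1,\dots,w_{i+1}$ index the first columns and the range of $V_i$ corresponds to the first $i$ rows. The observations then fix exactly the first $i$ rows and the first $i$ columns. Write $A=[V_i,\ y,\ Z]$, where $y=Aw_{i+1}$ and $Z$ has $n-i-1$ columns. Split $Z$ into its known first $i$ rows $Z_1$ and the remaining rows $Z_2$.

Let $\Omega=I+V_iV_i^\top+yy^\top$, partitioned in the same way, and let $\Omega'=\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12}$. Then
\[
\det(I+AA^\top)=\det\Omega\cdot\det\big(I+Z_1^\top\Omega_{11}^{-1}Z_1+\bar Z^\top\bar Z\big),\qquad
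\bar Z=(\Omega')^{-1/2}(Z_2-\Omega_{21}\Omega_{11}^{-1}Z_1).
\]
Both $Z_1$ and $\Omega_{11}$ are known. Changing variables from $Z_2$ to $\bar Z$ contributes $(\det\Omega/\det\Omega_{11})^{(n-i-1)/2}$. So the unknown part $y_2\in\R^{d-i}$ of $y$ has density proportional to $(\det\Omega)^{-(d+i+1)/2}$.

The last $d-i$ rows of $V_i$ vanish. Hence, for a known number $\alpha\ge1$,
\[
\det\Omega=\det(I+V_iV_i^\top)\,(\alpha+\|y_2\|^2),\qquad
\det(V_{i+1}^\top V_{i+1})=\det(V_i^\top V_i)\,\|y_2\|^2 .
\]
Thus $D_{i+1}/D_i=\|y_2\|^2/(\alpha+\|y_2\|^2)$, where $y_2$ has density proportional to $(\alpha+\|y_2\|^2)^{-(d+i+1)/2}$. Polar coordinates give~\eqref{eq:beta}.

Put $a=(d-i)/2\ge d/4$. The law in~\eqref{eq:beta} stochastically dominates $\mathrm{Beta}(a,i+1)$, whose moment of order $-d/8$ is
\[
\prod_{s=0}^{i}\frac{a+s}{a+s-d/8}\le2^{i+1}.
\]
It follows that $\E D_j^{-d/8}\le2^{j^2}$.

Suppose that the span of $w_1,\dots,w_j$ contains a chain $v_1,\dots,v_k$. The volume spanned by $Av_1,\dots,Av_k$ is at most $\prod_i\|Av_i\|$, which is less than $2^{-k}$ times the volume spanned by $v_1,\dots,v_k$. So the product of the $k$ smallest singular values of $V_j$ is at most $2^{-k}$. Since $D_j$ is the product of $s^2/(1+s^2)$ over the singular values $s$, we get $D_j\le4^{-k}$. By Markov's inequality this has probability at most $2^{j^2-kd/4}$. \qed

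\subsection{Proof of Lemma~\ref{lem:mask}}

It suffices to check the hypotheses of Lemma~\ref{lem:gauss} with $\beta=\Lambda^{-6}$ and $r=nt\le\Lambda^2$.

\emph{Fixed oracle.} Since $b(0)=0$, the covariance form of $(b(x_1),\dots,b(x_t))$ is $Q_H(c)$ with $c_0=-\sum_{i\ge1}c_i$. Lemma~\ref{lem:frac}(b) gives the covariance comparison.

A nonzero difference $v$ of grid points satisfies $2^{-\Lambda}\le\|v\|_H\le2^{\Lambda+1}\sqrt{n\kappa_K}$. Hence $|\ln\|v\|_H|\le\Lambda^2$, and
\begin{equation}\label{eq:snow}
e^{-1}\|v\|_H\le\|v\|_H^h\le e\|v\|_H .
\end{equation}
Fix a coordinate and let $\varphi_i$ be that coordinate of $(H-\wH)x_i$. Then $\varphi_0=0$. By~\eqref{eq:close} and~\eqref{eq:snow}, $|\varphi_i-\varphi_j|\le e\eta\|x_i-x_j\|_H^h$. Lemma~\ref{lem:frac}(a) gives
\[
\Big(\sum_ic_i\varphi_i\Big)^2\le e^2\eta^2U(c)^2\le6e^2\eta^2\Lambda^8Q_H(c).
\]
Taking the supremum over $c$ and summing over the coordinates, the squared $\Sigma^{-1}$-norm of the difference of the means is at most $6e^2n\eta^2\Lambda^8/\sigma^2\le\beta^2$.

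\emph{Sampled oracle.} The answers are independent. The answer at $x$ has mean $u=u_H(x)$ and covariance $\sigma^2(I+uu^\top)$. At $x=0$ the two laws agree. Otherwise, let $\widehat u=u_{\wH}(x)$ and $\varrho=\|x\|_H/\|x\|_{\wH}$. By~\eqref{eq:close} with $v=x$, we have $1\le\varrho\le1+\eta$, and
\[
\widehat u-u=(\varrho-1)u-\varrho\,(H-\wH)x/\|x\|_H .
\]
So $|\la\widehat u-u,w\ra|\le3\eta(\|w\|^2+\la u,w\ra^2)^{1/2}$ for every $w$. The covariances therefore agree within a factor $1\pm7\eta$. The joint means differ by at most $3\eta\sqrt t/\sigma\le\beta$ in the $\Sigma^{-1}$-norm. \qed

\subsection{Proof of Lemma~\ref{lem:level}}

Condition on the matrices other than $A_p$, all of norm at most $n^4$. For the fixed oracle, we may assume that the procedure never queries $0$ and never repeats a query, since it knows those answers.

\emph{Step 1: a subspace that tracks the queries.} Start with $W=\{0\}$ and $x_0=0$. When $x_t$ is issued, examine $v=x_t-x_s$ for $s=0,\dots,t-1$ in turn. Whenever $\dist(v,W)>2\|A_{p-1}v\|$, replace $W$ by $W+\R v$. Let $W_t$ be the result. The added vectors form a chain for $A_{p-1}$, so $\dim W_t\le r_{p-1}(S)$. Every difference $v$ of $x_0,\dots,x_t$ satisfies
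\begin{equation}\label{eq:track}
\dist(v,W_t)\le2\|A_{p-1}v\| .
\end{equation}
Define
\[
\wH_t=I+\sum_{q\ne p}\lambda_qA_q^\top A_q+\lambda_pA_p^\top\Pi_{A_pW_t}A_p .
\]
This matrix depends on $A_p$ only through $A_pw$ and $A_p^\top A_pw$ for $w\in W_t$. It satisfies $I\preceq\wH_t\preceq H$, and $H-\wH_t$ vanishes on $W_t$.

On $\cB$ we have $\|H-\wH_t\|\le\lambda_pn^8$. If $p\ge2$, then~\eqref{eq:track} gives $\dist(v,W_t)\le2\|v\|_H/\sqrt{\lambda_{p-1}}=2\|v\|_H/(\Gamma\lambda_p)$. If $p=1$, this distance is zero. In both cases,
\[
\|(H-\wH_t)v\|\le\frac{2n^8}\Gamma\|v\|_H,\qquad
\la v,(H-\wH_t)v\ra\le\frac{4n^8}{\Gamma^2}\|v\|_H^2 .
\]
So on $\cB$, condition~\eqref{eq:close} holds for $\wH_t$ and the points $x_0,\dots,x_t$.

\emph{Step 2: a simulated run.} In the true run, given $H$, the answer $y_t$ has conditional density $\pi(y_1,\dots,y_t)/\pi(y_1,\dots,y_{t-1})$. Here $\pi$ is computed as though the query points were fixed in advance, which is valid because each query is a function of the earlier answers.

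In the simulated run, draw $y_t$ from the same formula with $\wH_t$ in place of $H$. Halt the simulation if $\dim W$ is about to exceed $\ell$. The simulation accesses $A_p$ through at most $\ell$ steps of the kind allowed in Lemma~\ref{lem:cauchy}.

Fix $A_p$ with $\|A_p\|\le n^4$. Let $\cE_t$ be the squared $\Sigma^{-1}$-distance of the first $t$ answers from their mean under $H$. It is the sum of the squared norms of the first $t$ standardized innovations, so it is nondecreasing in $t$. In the true run these innovations are independent standard normal vectors. By~\eqref{eq:chi}, all $\cE_t\le\Lambda^3$ except with probability $e^{-\Lambda^3/5}$.

Consider a transcript with $r_{p-1}(S)\le\ell$ and all $\cE_t\le\Lambda^3$. The simulation does not halt early on it. Apply Lemma~\ref{lem:mask}, with $\wH_t$, to the numerator and the denominator of the $t$-th conditional density. The true density of the transcript is then at most $\exp(10N\Lambda^{-3})\le e$ times its simulated density. Integrating over transcripts and over $A_p$,
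\begin{equation}\label{eq:transfer}
\PP\big(\cB,\ r_{p-1}(S)\le\ell,\ r_p(S)\ge k\big)\le e\,\PP_{\rm sim}\big(r_p(S)\ge k\big)+e^{-\Lambda^3/5}.
\end{equation}
On the right, $A_p$ has the unconditioned Cauchy law.

\emph{Step 3: chains in the simulation.} A sequence of $k$ differences is specified by $k$ pairs of query indices, in at most $\Lambda^{2k}$ ways. Fix one choice. After the simulation, take further products with $A_p$ until the selected vectors span a space of dimension $2\ell$ that contains those differences. This is possible because $k\le\ell$. By Lemma~\ref{lem:cauchy},~\eqref{eq:sizes} and $kd\ge64\ell^2$,
\[
\PP_{\rm sim}\big(r_p(S)\ge k\big)\le\Lambda^{2k}2^{4\ell^2-kd/4}\le2^{4\ell^2-kd/8}\le2^{-4\ell^2}.
\]
Substituting in~\eqref{eq:transfer} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

Fix the random string, and pad the run to exactly $N=J^K$ queries. For $0\le p\le K$, divide $\{1,\dots,N\}$ into consecutive \emph{$p$-blocks} of length $J^p$.

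\emph{Step 1: a union bound over memory states.} Take $p\ge1$, two $p$-blocks, and a memory state for each. Run the method through each block from its assigned state, or just once if the blocks coincide. For the sampled oracle, use the noise attached to those times. This defines a deterministic procedure to which Lemma~\ref{lem:level} applies. There are at most $K\Lambda^22^{2M}$ such choices, and $M\le\ell^2$. So the probability that the event of Lemma~\ref{lem:level} occurs for any of them is at most $K\Lambda^22^{-\ell^2}\le1/100$.

Assume from now on that $\cB$ holds and none of these events occurs. Let $S(I,I')$ be the set of actual queries made during blocks $I$ and $I'$. Choosing the actual memory states reproduces these queries. Hence, for all $p$-blocks $I,I'$,
\begin{equation}\label{eq:imply}
r_{p-1}(S(I,I'))\le\ell\quad\Longrightarrow\quad r_p(S(I,I'))<k .
\end{equation}

\emph{Step 2: induction over levels.} We claim that $r_p(S(I,I'))\le k$ for all $p$ and all $p$-blocks $I,I'$. For $p=0$ there are at most two queries, so $r_0\le2\le k$.

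For $p\ge1$, the set $I\cup I'$ consists of at most $2J$ blocks of level $p-1$. Every difference of points in $S(I,I')\cup\{0\}$ belongs to one of at most $4J^2$ pairs of these blocks. A chain for $A_{p-1}$ therefore splits into at most $4J^2$ subsequences, each a chain for one pair. By the induction hypothesis, $r_{p-1}(S(I,I'))\le4J^2k\le\ell$. Now~\eqref{eq:imply} completes the induction. In particular, the set $S$ of all queries satisfies $r_K(S)\le k$.

\emph{Step 3: aligned queries extend chains.} Suppose that at least $n/8$ indices have aligned queries. Take a longest chain for $A_K$ among the differences of $S\cup\{0\}$, and let $V$ be its span. Since $\sum_i\|\Pi_Ve_i\|^2=\dim V\le k$, one of these indices has $\|\Pi_Ve_i\|^2\le8k/n\le1/400$. Its aligned query $x$ satisfies
\[
\dist(x,V)\ge\la e_i-\Pi_Ve_i,x\ra>\frac{\|x\|_H}{20}\ge\frac{\sqrt{\lambda_K}}{20}\|A_Kx\|\ge2\|A_Kx\| .
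\]
So the difference $x-0$ extends the chain, a contradiction. \qed

\section{Missing Proofs of Sections~\ref{sec:operator} and~\ref{sec:feas}}\label{app:theorems}

Let $\Pi$ be the projection onto $\bigcap_p\ker A_p$, so that $\Pi H=H\Pi=\Pi$. Call $i$ \emph{good} if $\|(I-\Pi)e_i\|\le1/10$. Since $\mathrm{tr}(I-\Pi)\le Kd\le n/800$, at least $7n/8$ indices are good. We also use that a random variable $Z\in[0,n]$ satisfies
\begin{equation}\label{eq:count}
\E Z\ge7n/16\quad\Longrightarrow\quad\PP(Z\ge n/8)\ge5/16 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:operator}}

\emph{The operators.} The grid has at most $e^{4\Lambda^2}$ pairs of points. Given $H$, each ratio $\|\Xi(x)-\Xi(y)\|^2/(\sigma^2\|x-y\|_H^{2h})$ has law $\chi_n^2$. By~\eqref{eq:B},~\eqref{eq:chi},~\eqref{eq:snow} and a union bound, with probability at least $9/10$ the event $\cB$ holds and
\begin{equation}\label{eq:lip}
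\|\Xi(x)-\Xi(y)\|\le e\sigma\Lambda^{3/2}\|x-y\|_H\le\tfrac1{20}\|x-y\|_H\qquad\text{for all }x,y\in\cG .
\end{equation}
Call such a realization valid.

Kirszbraun's theorem~\cite{Kirszbraun} states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Applied to the norms $\|\cdot\|_H$ and $\|\cdot\|$, it extends a valid $\Xi$ to $\R^n$ with constant $1/20$. Put
\[
F_i(x)=2\big(Hx+\Xi(x)\big)-e_i,\qquad i=1,\dots,n .
\]
Then $\|F_i(0)\|=1$. Since $\|v\|\le\|v\|_H$, we have $\la F_i(x)-F_i(y),x-y\ra\ge\frac{19}{10}\|x-y\|_H^2\ge\|x-y\|^2$. The Lipschitz constant of $F_i$ is at most $3\|H\|\le\kappa$. So every $F_i$ satisfies Assumption~\ref{as:operator}.

\emph{A small residual forces alignment.} Let $i$ be good and $\|F_i(x)\|\le1/2$. With $z=2x$,
\[
Hz=e_i+F_i(x)-2\Xi(x),\qquad \|2\Xi(x)\|\le\|z\|_H/20 .
\]
Taking the inner product with $z$ gives $\frac{19}{20}\|z\|_H^2\le\frac32\|z\|_H$, so $\|z\|_H\le1.6$. Using $\Pi z=\Pi Hz$,
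\[
\la e_i,z\ra=\la\Pi e_i,Hz\ra+\la(I-\Pi)e_i,z\ra\ge0.99-0.5-0.08-0.16=0.25>\|z\|_H/10 .
\]
Hence $x$ is aligned with $i$.

\emph{Conclusion.} Suppose that $nT\le N$. Run the method on $F_1,\dots,F_n$ in succession, clearing its memory between runs. This is one method with memory $M$ and at most $N$ queries to the fixed oracle. For each valid realization, the expected number of good indices on which it succeeds is at least $7n/16$. By~\eqref{eq:count}, the event of Lemma~\ref{lem:core} has probability at least $\frac9{10}\cdot\frac5{16}>\frac1{100}$, a contradiction. Therefore $T>N/n\ge n^{\delta K/6-1}$. \qed

\subsection{Proof of Corollary~\ref{cor:kappa}}

Let $C=260\cdot13\cdot2^{13}$, and let $K$ be the largest integer with $260K2^K\le\log_n\kappa$. Then $13\le K\le\log_2n$. By maximality, $\log_n\kappa<520(K+1)2^K\le4^K$, so $K\ge\gamma/2$. Theorem~\ref{thm:operator} gives (a).

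For (b), let $F$ satisfy Assumption~\ref{as:operator} and put $\Phi(x)=x-F(x)/\kappa^2$. Expanding the square gives $\|\Phi(x)-\Phi(y)\|^2\le(1-\kappa^{-2})\|x-y\|^2$, so $\Phi$ is a contraction with the stated factor. Its fixed point is $x^*$, and one value of $F$ determines one value of $\Phi$. Finally, $\|x-x^*\|\le1/(2\kappa)$ implies $\|F(x)\|\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:feas}}

Draw independent pairs $(\zeta^j,\xi^j)\sim\mathcal N(0,\sigma^2I_{n+1})$ for $j=1,\dots,m=\Lambda^3$. By~\eqref{eq:B} and~\eqref{eq:chi}, with probability at least $9/10$ the event $\cB$ holds and $|\zeta^j|,\|\xi^j\|\le1/4$ for all $j$. Call such a realization valid. For $i=1,\dots,n$, define system $i$ by
\[
g_j^{(i)}(x)=(1+\zeta^j)\|x\|_H+\la\xi^j-4e_i,x\ra+1,\qquad j=1,\dots,m .
\]
For a valid realization these functions are convex and $\kappa$-Lipschitz. If $i$ is good, then $z=\Pi e_i\in Y$ has $\|z\|_H=\|z\|\le1$, and
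\[
g_j^{(i)}(z)\le1.25+0.25-3.96+1\le-1 .
\]
So system $i$ satisfies Assumption~\ref{as:constraints}. If $g_j^{(i)}(x)\le0$ for some $j$, then $4\la e_i,x\ra\ge1+\frac12\|x\|_H$, so $x$ is aligned with $i$.

Suppose that $nT\le N$, and run the method on the $n$ systems in succession. When index $\omega$ is drawn at the query $x$, put $y=(1+\zeta^\omega)u_H(x)+\xi^\omega$. The oracle returns the subgradient $y-4e_i$ and the value $\la y-4e_i,x\ra+1$. Both are determined by $y$, $x$ and $i$.

The sampled indices are all distinct except with probability $N^2/m\le1/\Lambda$. Condition on any sequence of distinct indices. The vectors $y$ are then answers of the sampled oracle, and the combined run is a method with memory $M$. By Lemma~\ref{lem:core}, the probability that $\cB$ holds and at least $n/8$ indices have aligned queries is at most $1/100+1/\Lambda$.

On the other hand, for each valid realization the expected number of good systems on which the method succeeds is at least $7n/16$. By~\eqref{eq:count}, the same probability is at least $\frac9{10}\cdot\frac5{16}$. This contradiction gives $T>N/n\ge n^{\delta K/6-1}$. \qed

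\end{document}
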